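\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cS}{\mathcal S}\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cM}{\mathcal M}
\newcommand{\cT}{\mathcal T}\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}\newcommand{\fP}{\mathfrak P}
\newcommand{\R}{\mathbb R}\newcommand{\one}{\mathbf 1}
\newcommand{\bth}{\boldsymbol\theta}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclareMathOperator{\supp}{supp}

\title{Necessary and Sufficient Conditions for Robustness to Modeling Errors
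in Risk-Sensitive Markov Decision Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Markov decision processes (MDPs) with nested risk measures whose
dynamics, costs, and risk preferences depend on a parameter. Shao, Gupta, and
Haskell proved that the value function is continuous in the state and the
parameter for bounded costs, dominated setwise continuous kernels, and coherent
risk measures with continuous envelopes. We replace their hypotheses on the
kernel and the risk measure by a condition that is necessary and sufficient for
continuity under every continuous cost. It needs neither convexity nor a
reference measure, and it admits unbounded costs. We also characterize the
strictly stronger property that optimal policies remain nearly optimal under
estimation error and parameter drift. For law-invariant risk measures with the
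Lebesgue property and atomless kernels, this property holds exactly when the
kernel is weakly continuous and the risk measure is pointwise continuous. For the
remaining convex law-invariant risk measures, apart from the essential supremum,
one further condition on the supports is necessary and sufficient.
\end{abstract}

\section{Introduction}
A policy for a risk-sensitive Markov decision process (MDP) is computed in one
model and used in another. The transition kernel is estimated, the preferences of
the decision maker (DM) are elicited with error, and the system changes after the
policy is installed. These discrepancies matter especially in risk-sensitive
problems, where the objective gives extra weight to rare events.

Shao, Gupta, and Haskell \cite{SGH} describe all such discrepancies by a model
parameter, and give sufficient conditions for the value function to depend
continuously on it. We take up the question that their theorem leaves open:
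(Q) \emph{Exactly which} parametric risk-sensitive MDPs have continuous value
functions, and exactly which have optimal policies that tolerate small modeling
errors? The two parts of (Q) turn out to have different answers.

\subsection{Applications with Parametric Uncertainty}
Three common situations lie outside the theorem of \cite{SGH}.

\subsubsection{Data-Driven Control}
When an atomless transition law is replaced by an empirical one, the resulting
kernels converge weakly but not setwise. They also have no common dominating
measure as the sample varies.

\subsubsection{Drifting Systems}
A controller is often left unchanged while the parameter moves from period to
period. The relevant quantity is then the cost of the old policy in the new
system. Continuity of the optimal cost does not control this quantity.

\subsubsection{General Risk Preferences}
The entropic risk measure is not positively homogeneous, quantiles are not convex,
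and criteria with a worst-case term can have noncompact risk envelopes. A DM who
uses one of these needs to know whether it causes instability.

\subsection{Related Works}
For risk-neutral MDPs, continuity of the value function under weak perturbations
of the kernel goes back at least to Langen \cite{Langen} and Dutta, Majumdar, and
Sundaram \cite{DMS}. Kara and Y\"uksel \cite{KY} show that policies designed for
approximate models are asymptotically optimal when the kernels converge weakly
and continuously. Rates appear in \cite{ZSY}. Decore, Ob{\l}\'oj, and Y\"uksel
\cite{DOY} compare this notion with value convergence and with distributional
robustness.

Markov risk measures are due to Ruszczy\'nski \cite{Rus}. Dynamic programming with
unbounded costs or nonconvex risk measures is developed in \cite{BG,SL}. The work
closest to ours is \cite{SGH}, which we recall in Section~\ref{sec:known}. Neufeld,
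Sester, and \v{S}iki\'c \cite{NSS} obtain continuous value functions for robust
MDPs whose ambiguity sets form a continuous compact-valued correspondence. If the
parameter is treated as a state variable, their argument already removes the
reference measure in the coherent case. These continuity and robustness theorems
give sufficient conditions on the model, and we know of no converse to them.

On the static side, we use the work of Jouini, Schachermayer, and Touzi \cite{JST}
on law-invariant convex risk measures; see \cite{KSZ} for continuity in the
distribution. Marinacci \cite{Mar}, Liebrich \cite{Lie}, and Nendel and Righi
\cite{NR} prove uniqueness theorems for atomless probabilities and for reference
measures of law-invariant functionals. The necessity of weak continuity in
Theorem~\ref{thm:law} is a stability counterpart of their results, in which the
functional varies too.

Three classical devices enter the proofs: half-relaxed limits for monotone schemes
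\cite{BS}, continuation in the resolvent parameter of a monotone operator
\cite[Proposition 7.1]{Bre}, and the link between monotone continuity and
tightness \cite{DHP}. We prove the versions that we need.

\subsection{Contributions and Outline of this Paper}
\begin{enumerate}
\item We characterize continuity of the value function under all continuous costs
(Theorem~\ref{thm:value}). The sufficiency part contains the main theorem of
\cite{SGH}. The necessity part holds at any single discount factor or horizon.
\item We characterize robustness of optimal policies to estimation error and
time-varying drift (Theorem~\ref{thm:robust}). This property is strictly stronger
than continuity of values and optimal actions.
\item We express the robustness criterion through the risk envelope for coherent
risk measures (Theorem~\ref{thm:coh}), and through the kernel and the preferences
separately for law-invariant ones (Theorem~\ref{thm:law}).
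\end{enumerate}
Section~\ref{sec:problem} sets up the model and Section~\ref{sec:known} recalls the
earlier theorem. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}, with the proofs of lemmas in the appendices.
Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion}
concludes.

\subsection{Notation and Definitions}
\subsubsection{Spaces}
The state space $\cS$, action space $\cA$, and parameter space $\Theta$ are Borel
subsets of Polish spaces. All metrics are written $d$. Fix a continuous weight
$w:\cS\to[1,\infty)$. For a function $f$ of the state $s$ and possibly other
variables, put $\|f\|=\sup|f|/w(s)$. The Banach spaces of Borel and of continuous
functions with finite norm are $\cB_w(\cdot)$ and $\cC_w(\cdot)$, and
$\cC_b(\cdot)$ denotes the bounded continuous functions.

\subsubsection{Convergence}
The set $\cM(\cS)$ of Borel probability measures carries the topology of weak
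convergence. A \emph{$q$-continuity set} is a Borel set with $q$-null boundary.
These sets form an algebra, and $q_n\to q$ weakly if and only if $q_n(E)\to q(E)$
for each of them.

\subsubsection{Correspondences}
Hemicontinuity has its standard meaning \cite[Chapter 17]{AB}. Thus $\Psi$ is upper
hemicontinuous with compact values if and only if, whenever $y_n\to y$ and
$b_n\in\Psi(y_n)$, a subsequence of $(b_n)$ converges to a point of $\Psi(y)$. It is
lower hemicontinuous if and only if $d(b,\Psi(y_n))\to0$ whenever $y_n\to y$ and
$b\in\Psi(y)$.

\section{Problem Formulation}\label{sec:problem}
Write $x=(s,\theta)$, and let $\Gamma(x)\subset\cA$ be the admissible actions. Put
$\cD=\{(s,a,\theta):a\in\Gamma(s,\theta)\}$, with elements $z=(s,a,\theta)=(x,a)$,
and let $\cV=\cC_w(\cS\times\Theta)$. A \emph{cost} is any element of $\cC_w(\cD)$.

A \emph{risk transition mapping} is a family of functionals
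$\sigma_z:\cB_w(\cS)\to\R$, $z\in\cD$. The number $\sigma_z(f)$ is the risk of $f$
evaluated at the next state. We absorb the kernel $q$ into this notation, so that
$\sigma_z(f)$ stands for $\sigma(f,s,q(s,a,\theta),\theta)$ in \cite{SGH}. The
following assumption is in force throughout.

\begin{assumption}[Parametric MDP]\label{asm}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $\Gamma$ is continuous with nonempty compact values.
\item $\sigma_z(0)=0$, and there is $\beta>0$ such that for all $z\in\cD$ and $r\ge0$,
\begin{equation}\label{eq:mono}
f\le g+rw\quad\Longrightarrow\quad \sigma_z(f)\le\sigma_z(g)+\beta r\,w(s).
\end{equation}
\item The map $z\mapsto\sigma_z(f)$ is Borel for $f\in\cB_w(\cS)$. For each $x$ and
$f\in\cC_w(\cS)$, the map $a\mapsto\sigma_{x,a}(f)$ is continuous on $\Gamma(x)$.
\item The discount factor $\gamma:\Theta\to\R$ is continuous, $\inf\gamma>0$, and
$\kappa:=\beta\sup\gamma<1$.
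\end{enumerate}
\end{assumption}

No continuity of $\sigma$ in $s$ or $\theta$ is assumed. Condition \eqref{eq:mono}
holds with $w=1$ and $\beta=1$ for every monotone, translation equivariant
functional. For general $w$, it holds when $\sigma_z$ is coherent and
$\sigma_z(w)\le\beta w(s)$.

\subsection{Risk-Sensitive Problem}
A \emph{decision rule} for $\theta$ is a Borel map $\pi$ with
$\pi(s)\in\Gamma(s,\theta)$. Given a cost $c$, it defines a monotone
$\kappa$-contraction of $\cB_w(\cS)$,
\[
(\cT_{\theta,\pi}f)(s)=c(s,\pi(s),\theta)+\gamma(\theta)\sigma_{s,\pi(s),\theta}(f).
\]
A \emph{policy} for a parameter path $\bth=(\theta_0,\theta_1,\dots)$ is a sequence
$\pi=(\pi_t)$ in which $\pi_t$ is a decision rule for $\theta_t$. Its nested risk is
\[
J_\infty(\cdot,\bth;\pi)=\lim_{N\to\infty}
\cT_{\theta_0,\pi_0}\cdots\cT_{\theta_N,\pi_N}f .
\]
The limit exists in norm, does not depend on $f\in\cB_w(\cS)$, and has norm at most
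$\|c\|/(1-\kappa)$. For the constant path $\theta$ we obtain the problem
\[
\fP_\infty:\qquad v(s,\theta)=\inf_\pi J_\infty(s,\theta;\pi).
\]
The finite-horizon problem $\fP_T$ is defined by composing $T$ such operators
without discounting. It has costs $c_0,\dots,c_{T-1}$, a terminal cost
$c_T\in\cV$, and stage mappings $\sigma^{(0)},\dots,\sigma^{(T-1)}$ that satisfy
Assumption~\ref{asm}(ii)--(iii). Its optimal cost from time $t$ is $v_t$.

The Bellman operator acts on $F\in\cV$ by
\begin{equation}\label{eq:bellman}
(\cT_cF)(x)=\min_{a\in\Gamma(x)}
\bigl\{c(x,a)+\gamma(\theta)\sigma_{x,a}(F(\cdot,\theta))\bigr\}.
\end{equation}
The function $\cT_cF$ need not be continuous. For fixed $\theta$, the expression in
braces is Borel in $(s,a)$ and continuous in $a$ on a compact set, so a decision
rule attains the minimum \cite[Proposition D.5]{HL}. When $v$ is continuous,
$\cA^*(x)$ denotes the set of minimizers in \eqref{eq:bellman} for $F=v$.

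\subsection{Perturbation of Risk-Sensitive MDPs}
We consider three questions, of which the first two are posed in \cite{SGH}.
\begin{enumerate}
\item[Q1.] Is $v$ continuous on $\cS\times\Theta$?
\item[Q2.] Are limits of optimal actions optimal, that is, is $\cA^*$ upper
hemicontinuous?
\item[Q3.] Is a policy designed for one model nearly optimal in nearby models?
\end{enumerate}
The next definition makes Q3 precise.

\begin{definition}[Robustness]\label{def:robust}
Suppose $v$ is continuous. A sequence $(\bth^n,\pi^n)$ of paths and policies for
them is a \emph{consistent perturbation} of $\theta$ if, for every $t$,
\[
\theta^n_t\to\theta,\qquad\text{and}\qquad
d\bigl(\pi^n_t(s_n),\cA^*(s,\theta)\bigr)\to0\ \text{ whenever }s_n\to s.
\]
The problem $\fP_\infty$ is \emph{robust} if $v$ is continuous and
$J_\infty(s_n,\bth^n;\pi^n)\to v(s,\theta)$ for every $\theta$, every consistent
perturbation of $\theta$, and every sequence $s_n\to s$.
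\end{definition}

The last requirement is the same as uniform convergence on compact sets of initial
states.

\section{Results for the Dominated Coherent Case}\label{sec:known}
In our notation, the main theorem of Shao, Gupta, and Haskell reads as follows.

\begin{theorem}[{\cite[Theorem 4.3]{SGH}}]\label{thm:old}
Let $w=1$, let $\cS$ and $\cA$ be Euclidean Borel sets, and let $\Theta$ be compact.
Suppose the kernel is setwise continuous and has densities in the dual space
$\mathcal L_p^*(\mathbb Q)$ for one probability measure $\mathbb Q$ and some
$1<p<\infty$. Suppose
$\sigma_z(f)=\sup_{\phi\in\Phi(z)}\int f\phi\,d\mathbb Q$, where $\Phi$ is a
continuous correspondence whose values are weak* compact sets of probability
densities in $\mathcal L_p^*(\mathbb Q)$. Then Q1 and Q2 have affirmative answers
for every nonnegative cost. The same holds for $\fP_T$ if each stage satisfies these
hypotheses.
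\end{theorem}

In \cite{SGH} the conclusion about policies is called lower semicontinuity and is
derived from Berge's Maximum Theorem. We have stated what that theorem gives, namely
upper hemicontinuity of $\cA^*$. For real actions it implies that the smallest
optimal action is lower semicontinuous.

\section{Main Results}\label{sec:main}
Our criteria test the one-step mapping on continuous functions that do not depend on
the parameter.

\begin{definition}[Regularity]\label{def:reg}
A family $(\tau_y)$ of monotone functionals on $\cB_w(\cS)$, indexed by a metric
space, is \emph{regular at $y$} if:
\begin{enumerate}[label=(R\arabic*)]
\item $y'\mapsto\tau_{y'}(f)$ is continuous at $y$ for every $f\in\cC_w(\cS)$;
\item $\tau_y(f_j)\to\tau_y(f)$ whenever a monotone sequence $(f_j)$ in
$\cC_w(\cS)$ converges pointwise to $f\in\cC_w(\cS)$.
\end{enumerate}
It is \emph{regular} if it is regular at every point. We call $\sigma$
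\emph{min-regular} if, for every $k\in\cC_b(\cA)$, the family
\[
\sigma^k_x(f)=\inf_{a\in\Gamma(x)}\{k(a)+\sigma_{x,a}(f)\},
\qquad x\in\cS\times\Theta,
\]
is regular.
\end{definition}

A regular $\sigma$ is min-regular: (R1) passes to $\sigma^k$ by Berge's theorem, and
(R2) passes to $\sigma^k$ by Dini's theorem on $\Gamma(x)$.

\subsection{MDPs with Continuous Value Functions}
\begin{theorem}\label{thm:value}
Fix $T\ge1$ and consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item $\sigma$ is min-regular.
\item For every cost, the value function $v$ of $\fP_\infty$ is continuous on
$\cS\times\Theta$.
\item For all $c_0,\dots,c_T$, the value function $v_0$ of $\fP_T$ with
$\sigma^{(t)}\equiv\sigma$ is continuous on $\cS\times\Theta$.
\end{enumerate}
Then (a)$\Rightarrow$(b)$\Leftrightarrow$(c). If $\Theta$ has no isolated points, all
three are equivalent. Under (b), $\cA^*$ is upper hemicontinuous with nonempty compact
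values, and every Borel selector of $\cA^*(\cdot,\theta)$ is an optimal stationary
policy. If the stage mappings of $\fP_T$ vary with time and each is min-regular, then
every $v_t$ is continuous and the optimal actions at every stage are upper
hemicontinuous.
\end{theorem}

\subsection{MDPs with Robust Optimal Policies}
\begin{theorem}\label{thm:robust}
If $\sigma$ is regular, then $\fP_\infty$ is robust for every cost. Conversely, if
$\Theta$ has no isolated points and $\fP_\infty$ is robust for every cost, then
$\sigma$ is regular. The converse holds even if robustness is required only for
constant paths and stationary policies.
\end{theorem}

\subsection{Coherent and Law-Invariant MDPs}
We now describe regularity through the data of the model. In this subsection $w=1$.
Example~\ref{ex:unbounded} treats other weights.

\begin{theorem}\label{thm:coh}
Suppose each $\sigma_z$ is a supremum of expectations over a nonempty subset of
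$\cM(\cS)$, and let
\[
\cU(z)=\Bigl\{\mu\in\cM(\cS):\int f\,d\mu\le\sigma_z(f)
\text{ for all }f\in\cC_b(\cS)\Bigr\}.
\]
Then $\sigma$ is regular if and only if $\cU$ is continuous and compact-valued for the
topology of weak convergence.
\end{theorem}

A \emph{law-invariant risk measure} is a monotone map $\rho:L^\infty(0,1)\to\R$ that
depends only on the law of its argument and satisfies $\rho(0)=0$ and
$\rho(X+b)=\rho(X)+b$ for $b\in\R$. It need not be convex. It has the \emph{Lebesgue
property} if $\rho(X_j)\to\rho(X)$ whenever $(X_j)$ is uniformly bounded and
$X_j\to X$ almost everywhere. Write $\rho(f;\mu)$ for its value at the law of $f$ under
$\mu$. Consider
\begin{equation}\label{eq:law}
\sigma_z(f)=\rho_z(f;q_z),
\end{equation}
where both the kernel $q_z\in\cM(\cS)$ and the law-invariant risk measure $\rho_z$
depend on $z$. At a given $z\in\cD$ we use three conditions, on the kernel, the
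preferences, and the support.
\begin{enumerate}
\item[(K)] $q_{z'}\to q_z$ weakly as $z'\to z$.
\item[(P)] $\rho_{z'}(X)\to\rho_z(X)$ as $z'\to z$, for every $X\in L^\infty(0,1)$.
\item[(S)] $\supp q_z$ is compact, and $\sigma_{z'}(b\one_C)\to0$ as $z'\to z$, for
every $b>0$ and every closed set $C$ disjoint from $\supp q_z$.
\end{enumerate}

\begin{theorem}\label{thm:law}
Let $\sigma$ be given by \eqref{eq:law}, and fix $z\in\cD$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\rho_z$ has the Lebesgue property. Then (K) and (P) imply that $\sigma$
is regular at $z$. If $q_z$ is atomless, both are necessary.
\item Suppose all $\rho_{z'}$ are convex and $\rho_z$ lacks the Lebesgue property. Then
(K), (P), and (S) imply that $\sigma$ is regular at $z$. If $q_z$ is atomless and
$\rho_z\ne\esssup$, all three are necessary.
\end{enumerate}
\end{theorem}

When the preferences are known to be continuous, Q1 alone forces weak continuity of the
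kernel.

\begin{corollary}\label{cor}
In \eqref{eq:law}, suppose that at every $z$ condition (P) holds, $\rho_z$ has the
Lebesgue property, and $q_z$ is atomless. Then the following are equivalent: $v$ is
continuous for every cost; $\fP_\infty$ is robust for every cost; $q$ is weakly
continuous on $\cD$.
\end{corollary}

\subsection{Discussion}
The hypotheses of Theorem~\ref{thm:old} imply regularity. Berge's theorem makes
$z\mapsto\sigma_z(f)$ continuous for every bounded Borel $f$, which gives
Assumption~\ref{asm}(iii) and (R1). The set $\Phi(z)$ is norm bounded, so $\sigma_z$ is
Lipschitz in the $\mathcal L_p(\mathbb Q)$ norm, and dominated convergence gives (R2).
Hence Theorem~\ref{thm:value} contains Theorem~\ref{thm:old}, and
Theorem~\ref{thm:robust} adds an affirmative answer to Q3.

Definition~\ref{def:robust} covers estimation and drift together. Let
$\hat\theta_n\to\theta$, let $\hat\pi_n$ be a Borel selector of
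$\cA^*(\cdot,\hat\theta_n)$, and let $\theta^n_t\to\theta$ for each $t$. Let
$\pi^n_t(s)$ be a Borel choice of a point of $\Gamma(s,\theta^n_t)$ nearest to
$\hat\pi_n(s)$. Upper hemicontinuity of $\cA^*$ and lower hemicontinuity of $\Gamma$
show that this perturbation is consistent. The case $\theta^n_t=\theta$ is the notion of
\cite{KY}. The case $\hat\theta_n=\theta$ is a fixed controller in a drifting system.

Theorem~\ref{thm:law} shows that, under its hypotheses, a discontinuity of the kernel
cannot be offset by any discontinuity of the preferences. If $\rho$ does not depend on
$z$ in part (ii), Lemma~\ref{lem:convex}(iii) below shows that (S) means that the support
is compact and upper hemicontinuous at $z$.

The necessity statements concern the class of all costs. A particular cost may give a
continuous value function when the criteria fail.

\section{Proofs of Main Results}\label{sec:proofs}

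\subsection{Proof of Theorem~\ref{thm:value}}
We use three lemmas, proved in Appendices~\ref{app:verify}--\ref{app:interp}.

\begin{lemma}\label{lem:verify}
A function $F\in\cV$ satisfies $F=\cT_cF$ if and only if $F=v$. In that case every Borel
selector of $\cA^*(\cdot,\theta)$ is an optimal stationary policy.
\end{lemma}

\begin{lemma}\label{lem:sandwich}
Let $\tau$ be regular at $y$, let $y_n\to y$, let $(u_n)$ be bounded in $\cB_w(\cS)$, and
let $f\in\cC_w(\cS)$. If $\limsup_n u_n(s_n)\le f(s)$ whenever $s_n\to s$, then
$\limsup_n\tau_{y_n}(u_n)\le\tau_y(f)$. The same holds with $\liminf$ and both
inequalities reversed.
\end{lemma}

\begin{lemma}\label{lem:interp}
Let $(\tau_y)$ be monotone functionals indexed by $\cS\times\Theta$ or by $\cD$, and let
$\theta(y)$ be the parameter coordinate of $y$. Suppose $\Theta$ has no isolated points
and $y\mapsto\tau_y(F(\cdot,\theta(y)))$ is continuous for every $F\in\cV$. Then $\tau$ is
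regular.
\end{lemma}

We compare each statement of the theorem with the invariance property
\begin{equation}\label{eq:inv}
\cT_cF\in\cV\qquad\text{for every cost $c$ and every $F\in\cV$.}
\end{equation}
By \eqref{eq:mono} and \eqref{eq:bellman}, for $F,F',G\in\cV$ we have
\begin{equation}\label{eq:lip}
\cT_{c+G}F=\cT_cF+G,\qquad
\|\cT_cF-\cT_{c'}F'\|\le\|c-c'\|+\kappa\|F-F'\|.
\end{equation}
For $k\in\cC_b(\cA)$, the cost $\gamma k:z\mapsto\gamma(\theta)k(a)$ satisfies
\begin{equation}\label{eq:k}
(\cT_{\gamma k}F)(x)=\gamma(\theta)\,\sigma^k_x(F(\cdot,\theta)).
\end{equation}

\medskip\noindent\textbf{Case of $\fP_\infty$.}
\emph{Step 1: min-regularity and invariance.} Assume (a). Fix $c$, $F$, and a sequence
$x_n=(s_n,\theta_n)\to x$. By Tietze's theorem, $a\mapsto c(x,a)/\gamma(\theta)$ extends
from $\Gamma(x)$ to some $k\in\cC_b(\cA)$. Since $\Gamma$ is upper hemicontinuous with
compact values,
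\[
\max_{a\in\Gamma(x_n)}\bigl|c(x_n,a)/\gamma(\theta_n)-k(a)\bigr|\to0 .
\]
Lemma~\ref{lem:sandwich} with $u_n=F(\cdot,\theta_n)$ now gives
\[
\frac{(\cT_cF)(x_n)}{\gamma(\theta_n)}=\sigma^k_{x_n}(F(\cdot,\theta_n))+o(1)
\longrightarrow\sigma^k_x(F(\cdot,\theta))=\frac{(\cT_cF)(x)}{\gamma(\theta)}.
\]
Thus \eqref{eq:inv} holds. Conversely, if $\Theta$ has no isolated points, then
\eqref{eq:inv} implies (a) by \eqref{eq:k} and Lemma~\ref{lem:interp}.

\emph{Step 2: invariance implies (b).} Under \eqref{eq:inv}, $\cT_c$ is a contraction of
$\cV$. Its fixed point is $v$ by Lemma~\ref{lem:verify}.

\emph{Step 3: (b) implies invariance.} Statement (b) describes $\cT_c$ only at its fixed
point. To reach an arbitrary $F$, we use a continuation argument. Call $\lambda\ge1$
\emph{solvable} if, for every cost $c$, the equation $\lambda G=\cT_cG$ has a solution
$G=R_\lambda c$ in $\cV$. By \eqref{eq:lip}, the solution is unique and
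\[
\|R_\lambda c-R_\lambda c'\|\le\frac{\|c-c'\|}{\lambda-\kappa}.
\]
By (b) and Lemma~\ref{lem:verify}, $1$ is solvable. Let $\lambda$ be solvable and put
$\delta=(1-\kappa)/2$. For each $c$, the map $G\mapsto R_\lambda(c-\delta G)$ sends $\cV$
into $\cV$ with Lipschitz constant at most $1/2$. Its fixed point satisfies
$(\lambda+\delta)G=\cT_cG$. Hence $\lambda+\delta$ is solvable, and there are arbitrarily
large solvable numbers.

Now fix $c$ and $F\in\cV$. For solvable $\lambda$, let
$F_\lambda=R_\lambda(c+\lambda F)$. Then
\[
\cT_cF_\lambda=\lambda(F_\lambda-F)\in\cV .
\]
It follows that $\lambda\|F_\lambda-F\|\le\|\cT_cF\|+\kappa\|F_\lambda-F\|$, where
$\|\cT_cF\|\le\|c\|+\kappa\|F\|<\infty$. So $F_\lambda\to F$ in norm as
$\lambda\to\infty$. By \eqref{eq:lip}, $\cT_cF$ is the norm limit of the continuous
functions $\cT_cF_\lambda$. This proves \eqref{eq:inv}.

\emph{Step 4: optimal actions.} We claim that \eqref{eq:inv} implies
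\begin{equation}\label{eq:lsc}
z\mapsto\sigma_z(F(\cdot,\theta))\text{ is lower semicontinuous on $\cD$ for every }
F\in\cV .
\end{equation}
Let $(x_n,a_n)\to(x,a)$ in $\cD$. Choose $k\in\cC_b(\cA)$ with
\begin{equation}\label{eq:tie}
k(a')=-\sigma_{x,a'}(F(\cdot,\theta))\qquad\text{for all }a'\in\Gamma(x).
\end{equation}
By \eqref{eq:inv} and \eqref{eq:k},
\[
k(a_n)+\sigma_{x_n,a_n}(F(\cdot,\theta_n))\ge\sigma^k_{x_n}(F(\cdot,\theta_n))
\longrightarrow\sigma^k_x(F(\cdot,\theta))=0,
\]
which proves \eqref{eq:lsc}. Therefore the Bellman gap
$c(z)+\gamma(\theta)\sigma_z(v(\cdot,\theta))-v(x)$ is nonnegative and lower
semicontinuous. Its zero set, the graph of $\cA^*$, is closed in $\cD$. Since $\Gamma$ is
upper hemicontinuous with compact values, so is $\cA^*$.

\medskip\noindent\textbf{Case of $\fP_T$.}
The undiscounted Bellman operator at stage $t$ is
$F\mapsto\gamma^{-1}\cT_{\gamma c_t}F$, formed with $\sigma^{(t)}$. If each stage mapping
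satisfies \eqref{eq:inv}, backward induction with minimizing decision rules shows that
$v_t=\gamma^{-1}\cT_{\gamma c_t}v_{t+1}\in\cV$. Steps 1 and 4 do not use $\kappa<1$, so
they apply at every stage. This proves (b)$\Rightarrow$(c) and the last assertion of the
theorem.

Conversely, assume (c). Given $c$ and $F$, take $c_0=c/\gamma$, $c_1=F$, and $c_t=0$ for
$t\ge2$. Since $\sigma_z(0)=0$, every policy has cost $F$ from time $1$. Hence
$\cT_cF=\gamma v_0\in\cV$, and (b) follows from Step 2. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}
\textbf{Sufficiency.} By Theorem~\ref{thm:value}, $v$ is continuous. Fix a consistent
perturbation of $\theta$, and put $f=v(\cdot,\theta)$. Let $u^n_t$ be the nested risk of
$(\bth^n,\pi^n)$ with the first $t$ stages deleted. These functions are uniformly bounded
in norm, and $u^n_t=\cT_{\theta^n_t,\pi^n_t}u^n_{t+1}$. Define
\[
r=\sup\ \limsup_{n\to\infty}\frac{|u^n_t(s_n)-f(s)|}{w(s)}<\infty,
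\]
where the supremum is over all $t$, all $s$, and all sequences $s_n\to s$. We must show
that $r=0$.

Fix $t$ and $s_n\to s$. Pass to a subsequence along which the upper limit is attained and
$\pi^n_t(s_n)\to a\in\cA^*(s,\theta)$. Then
$z_n=(s_n,\pi^n_t(s_n),\theta^n_t)\to z=(s,a,\theta)$. By the definition of $r$,
Lemma~\ref{lem:sandwich} applies to $(u^n_{t+1})$ with the bounds $f\pm rw$, and gives
\[
\sigma_z(f-rw)\le\liminf_n\sigma_{z_n}(u^n_{t+1})
\le\limsup_n\sigma_{z_n}(u^n_{t+1})\le\sigma_z(f+rw).
\]
By \eqref{eq:mono}, the outer terms are within $\beta rw(s)$ of $\sigma_z(f)$. As $a$ is
optimal, $f(s)=c(z)+\gamma(\theta)\sigma_z(f)$. Consequently
$\limsup_n|u^n_t(s_n)-f(s)|\le\kappa rw(s)$. Thus $r\le\kappa r$, and $r=0$.

\medskip\noindent\textbf{Necessity.} Robustness includes continuity of $v$, so
\eqref{eq:inv} and \eqref{eq:lsc} hold. Fix $F\in\cV$ and
$z_n=(s_n,a_n,\theta_n)\to z=(x,a)$, where $x=(s,\theta)$. Choose $k$ as in
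\eqref{eq:tie} and put
\[
c=\gamma k+F-\cT_{\gamma k}F .
\]
This is a cost by \eqref{eq:inv}. We have $\cT_cF=F$, so $v=F$. Moreover
$\cA^*(x)=\Gamma(x)$ by \eqref{eq:tie}.

Let the stationary policy $\pi^n$ choose $a_n$ at $s_n$ and follow a Borel selector of
$\cA^*(\cdot,\theta_n)$ elsewhere. With the constant paths $\theta_n$, this is a
consistent perturbation of $\theta$. Indeed, let $s_n'\to s'$. Along the indices with
$s'_n\ne s_n$, consistency follows from upper hemicontinuity of $\cA^*$. If $s'_n=s_n$
infinitely often, then $s'=s$, and along those indices
$\pi^n(s_n')=a_n\to a\in\cA^*(x)$.

Since $J_\infty(\cdot,\theta_n;\pi^n)\ge F(\cdot,\theta_n)$, monotonicity gives
\[
J_\infty(s_n,\theta_n;\pi^n)\ge
c(z_n)+\gamma(\theta_n)\sigma_{z_n}(F(\cdot,\theta_n)).
\]
By robustness, the left side tends to
$F(x)=c(z)+\gamma(\theta)\sigma_z(F(\cdot,\theta))$. Hence the map in \eqref{eq:lsc} is
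also upper semicontinuous. Lemma~\ref{lem:interp} shows that $\sigma$ is regular. \qed

\subsection{Proof of Theorem~\ref{thm:coh}}
The set $\cU(z)$ is nonempty and convex, and
$\sigma_z(f)=\sup_{\mu\in\cU(z)}\int f\,d\mu$ for $f\in\cC_b(\cS)$. Suppose $\cU$ is
continuous and compact-valued. Berge's theorem gives (R1). For (R2), the continuous
functions $\mu\mapsto\int|f_j-f|\,d\mu$ decrease to zero, and they do so uniformly on
$\cU(z)$ by Dini's theorem.

Conversely, let $\sigma$ be regular, $z_n\to z$, and $\mu_n\in\cU(z_n)$. Embed $\cS$
homeomorphically as a Borel subset of the Hilbert cube $H$. Along a subsequence,
$\mu_n\to\mu$ weakly on $H$. For compact $K\subset H\setminus\cS$, the functions
$\varphi_j=(1-j\,d_H(\cdot,K))_+$ decrease to zero on $\cS$. By (R1) and (R2),
\[
\mu(K)\le\lim_n\int\varphi_j\,d\mu_n\le\sigma_z(\varphi_j)\longrightarrow0
\qquad(j\to\infty).
\]
Inner regularity gives $\mu(\cS)=1$, and the portmanteau theorem gives $\mu_n\to\mu$
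weakly on $\cS$. By (R1), $\mu\in\cU(z)$. So $\cU$ is upper hemicontinuous with compact
values.

Suppose lower hemicontinuity fails at $z$. Then there are $\mu\in\cU(z)$,
$f\in\cC_b(\cS)^m$, $\varepsilon>0$, and $z_n\to z$ such that the convex set
$\{\int f\,d\nu:\nu\in\cU(z_n)\}\subset\R^m$ misses the open ball of radius $\varepsilon$
about $\int f\,d\mu$. Separation gives unit vectors $\ell_n$ with
$\sigma_{z_n}(\ell_n\cdot f)\le\int\ell_n\cdot f\,d\mu-\varepsilon$. Along a subsequence
$\ell_n\to\ell$. By \eqref{eq:mono} and (R1),
$\sigma_z(\ell\cdot f)\le\int\ell\cdot f\,d\mu-\varepsilon$, which contradicts
$\mu\in\cU(z)$. \qed

\subsection{Proof of Theorem~\ref{thm:law}}
For a law-invariant risk measure $\rho$ and $b>0$, let $h^b(p)=\rho(b\one_{(0,p)})$,
$p\in[0,1]$. This nondecreasing function is the risk of losing $b$ with probability $p$.
The next two lemmas are proved in Appendices~\ref{app:convex} and~\ref{app:compare}. The
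first collects standard consequences of convexity. The second recovers weak convergence
from information at a single probability level.

\begin{lemma}\label{lem:convex}
Let $\rho$ be a convex law-invariant risk measure.
\begin{enumerate}[label=(\roman*)]
\item $\rho(X+Y)\le\rho(X)+2\lambda\|X\|_\infty+\lambda\rho(Y/\lambda)$ for
$0<\lambda\le1$.
\item If $(X_j)$ is uniformly bounded, $X_j\to X$ a.e., and $\esssup X_j\to\esssup X$,
then $\rho(X_j)\to\rho(X)$.
\item If $\rho$ lacks the Lebesgue property, then $h^b(0+)>0$ for some $b$.
\item If $\rho\ne\esssup$, then some $h^b$ is nonconstant on $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:compare}
Let $q_n,q\in\cM(\cS)$ with $q$ atomless, and let $0<\alpha<1$. Each of the following
conditions on $q$-continuity sets $E,E'$ implies that $q_n\to q$ weakly.
\begin{enumerate}[label=(\roman*)]
\item $\limsup_nq_n(E)\le\alpha$ whenever $q(E)<\alpha$.
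\item $\limsup_n\bigl(q_n(E)-q_n(E')\bigr)\le0$ whenever $q(E)<\alpha<q(E')$.
\end{enumerate}
\end{lemma}

Let $z_n\to z$. We write $q_n,\rho_n,\sigma_n,h^b_n$ for the objects at $z_n$, and
$q,\rho,h^b$ for those at $z$. Put $K=\supp q$. We use repeatedly that weak convergence of
laws on $\R$ implies a.e.\ convergence of their quantile functions.

\medskip\noindent\textbf{Sufficiency.} Fix $f\in\cC_b(\cS)$. Let $X_n$ and $X$ be its
quantile functions under $q_n$ and $q$. By (K), $X_n\to X$ a.e. Put
$L_j=\inf_{n\ge j}X_n$ and $U_j=\sup_{n\ge j}X_n$. Monotonicity and (P) give
\begin{equation}\label{eq:LU}
\rho(L_j)\le\liminf_n\sigma_n(f)\le\limsup_n\sigma_n(f)\le\rho(U_j).
\end{equation}
In case (i), both bounds tend to $\rho(X)=\sigma_z(f)$, which proves (R1). The Lebesgue
property also gives (R2).

In case (ii), (R2) follows from Dini's theorem on the compact set $K$. Since
$L_j\uparrow X$ a.e., the essential suprema converge, so $\rho(L_j)\to\rho(X)$ by
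Lemma~\ref{lem:convex}(ii). For the upper bound, let $\bar f=\max_Kf=\esssup X$. The closed
set $C=\{f\ge\bar f+\varepsilon\}$ misses $K$, and
$f\le f\wedge\bar f+\varepsilon+b\one_C$ with $b=2\|f\|+1$. Realize $q_n$ as the law of an
$\cS$-valued random variable on $(0,1)$. For $n\ge j$, Lemma~\ref{lem:convex}(i) then gives
\[
\sigma_n(f)\le\rho_n(U_j\wedge\bar f)+\varepsilon+2\lambda\|f\|
+\lambda\sigma_n(b\one_C/\lambda).
\]
As $n\to\infty$, the last term vanishes by (S), and the first tends to
$\rho(U_j\wedge\bar f)$ by (P). The variables $U_j\wedge\bar f$ decrease a.e.\ to $X$ and
have essential supremum $\bar f$, so $\rho(U_j\wedge\bar f)\to\rho(X)$. Letting
$\varepsilon,\lambda\downarrow0$ proves (R1).

\medskip\noindent\textbf{Necessity of (K).} Assume regularity at $z$ and the additional
hypotheses of the theorem. Some $h=h^b$ is nonconstant on $(0,1)$. In case (i) this holds
because $h^b$ is continuous with $h^b(0)=0$ and $h^b(1)=b$. In case (ii) it is
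Lemma~\ref{lem:convex}(iv). Take $p_1<p_2$ in $(0,1)$ with $h(p_1)<h(p_2)$, and set
$\alpha=\sup\{p:h(p)\le h(p_1)\}\in[p_1,p_2]$. Then
\begin{equation}\label{eq:alpha}
h(p)<h(p')\qquad\text{whenever }0\le p<\alpha<p'\le1 .
\end{equation}
Let $E,E'$ be $q$-continuity sets with $q(E)<\alpha<q(E')$, and define
\begin{equation}\label{eq:fg}
f=b\,(1-j\,d(\cdot,E))_+,\qquad g=b\min\{1,j\,d(\cdot,\cS\setminus E')\},
\end{equation}
where $d(\cdot,\emptyset)=\infty$. For large $j$ we have $q(f>0)<\alpha<q(g=b)$. Hence
\[
\sigma_z(f)\le h(q(f>0))<h(q(g=b))\le\sigma_z(g).
\]
Since $b\one_E\le f$ and $g\le b\one_{E'}$, (R1) gives, for large $n$,
\[
h^b_n(q_n(E))\le\sigma_n(f)<\sigma_n(g)\le h^b_n(q_n(E')).
\]
Each $h^b_n$ is nondecreasing, so $q_n(E)<q_n(E')$. This step uses no convergence of
$\rho_n$. Lemma~\ref{lem:compare}(ii) gives (K).

\medskip\noindent\textbf{Necessity of (P).} All the risk measures are $1$-Lipschitz on
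$L^\infty$. It therefore suffices to treat $X$ with finitely many values $y_1<\dots<y_m$,
taken with probabilities $p_i>0$. Let $0<\varepsilon<\min_ip_i$. As shown at the start of
Appendix~\ref{app:compare}, $\cS$ has a finite partition into $q$-continuity sets of
measure less than $\varepsilon$. Grouping its cells successively gives disjoint
$q$-continuity sets $C_i$ with $p_i-\varepsilon<q(C_i)<p_i$. As in \eqref{eq:fg}, choose
continuous $\varphi_i$ with $0\le\varphi_i\le\one_{C_i}$ and
$q(\varphi_i=1)>p_i-\varepsilon$. Put
\[
f^-=y_1+\sum_i(y_i-y_1)\varphi_i,\qquad f^+=y_m-\sum_i(y_m-y_i)\varphi_i .
\]
On $C_i$ we have $f^-\le y_i\le f^+$. Outside $\bigcup_iC_i$ we have $f^-=y_1$ and
$f^+=y_m$. By (K), $q_n(C_i)<p_i$ for all $i$ when $n$ is large. The law of $X$ then lies
between the laws of $f^-$ and $f^+$ under $q_n$ in the first stochastic order. By (R1),
\[
\sigma_z(f^-)\le\liminf_n\rho_n(X)\le\limsup_n\rho_n(X)\le\sigma_z(f^+).
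\]
Both $f^\pm$ take values in $[y_1,y_m]$ and equal $y_i$ with $q$-probability greater than
$p_i-\varepsilon$. So their essential supremum under $q$ is $y_m$, and their laws converge
to that of $X$ as $\varepsilon\downarrow0$. The Lebesgue property in case (i), or
Lemma~\ref{lem:convex}(ii) in case (ii), gives $\sigma_z(f^\pm)\to\rho(X)$. This proves (P).

\medskip\noindent\textbf{Necessity of (S) in case (ii).} Choose $b$ with $h^b(0+)>0$. If the
closed set $K$ is not compact, it contains a sequence $(s_i)$ with no cluster point in
$\cS$. The balls of radius $1/i$ about $s_i$ form a locally finite family. Thus
\[
f_j=2b\sup_{i\ge j}\,(1-i\,d(\cdot,s_i))_+
\]
is continuous and decreases to zero. But $q(f_j\ge b)>0$ because $s_j\in K$. So
$\sigma_z(f_j)\ge h^b(0+)$, contrary to (R2). Hence $K$ is compact.

Finally, let $b>0$ be arbitrary and let $C$ be closed and disjoint from $K$. Choose a
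continuous $f:\cS\to[0,b]$ equal to $0$ on $K$ and to $b$ on $C$. Then
$0\le\sigma_n(b\one_C)\le\sigma_n(f)\to\sigma_z(f)=0$. \qed

\subsection{Proof of Corollary~\ref{cor}}
Weak continuity implies robustness by Theorems~\ref{thm:law}(i) and~\ref{thm:robust}, and
robustness includes continuity of $v$. Suppose $v$ is continuous for every cost, so that
\eqref{eq:lsc} holds. Let $z_n\to z$, and keep the notation of \eqref{eq:alpha} and
\eqref{eq:fg}. Let $E'$ be a $q$-continuity set with $q(E')>\alpha$. If
$q_n(E')\le p<\alpha$ along a subsequence, then along it \eqref{eq:lsc} and (P) give
\[
\sigma_z(g)\le\liminf_n\sigma_n(g)\le\lim_nh^b_n(p)=h(p)<h(q(g=b))\le\sigma_z(g),
\]
a contradiction. So $\liminf_nq_n(E')\ge\alpha$. Taking complements gives
Lemma~\ref{lem:compare}(i) at level $1-\alpha$, and hence $q_n\to q$ weakly. \qed

\section{Regularity of Risk Transition Mappings}\label{sec:examples}
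The first three examples verify regularity in settings that Theorem~\ref{thm:old} excludes.
The last two show that the distinctions in Definition~\ref{def:reg} are needed. We take
$w=1$ except in Example~\ref{ex:unbounded}.

\begin{example}[Empirical Noise Distributions]
Let the next state be $G(s,a,\xi)$, where $G$ is continuous and $\xi$ has law $\nu$ on a
Polish space. Let $\theta=(\nu,\lambda)$, where $\lambda$ indexes a pointwise continuous
family of law-invariant risk measures with the Lebesgue property. Examples are conditional
value-at-risk at level $\lambda\in[0,1)$, the entropic risk measure with coefficient
$\lambda$, and any fixed distortion risk measure with a continuous distortion function. The
kernel is weakly continuous by the continuous mapping theorem, so $\sigma$ is regular by
Theorem~\ref{thm:law}(i). Empirical laws of i.i.d.\ samples converge weakly almost surely. By
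Theorem~\ref{thm:robust}, policies computed from them and from strongly consistent estimates
of $\lambda$ are almost surely asymptotically optimal in the true model.
\end{example}

\begin{example}[Value-at-Risk]
Let $\rho$ be the quantile at a level in $(0,1)$. It is neither convex nor Lebesgue. Suppose
$q$ is weakly continuous with connected supports, a type of condition used in dynamic
quantile models \cite{dCG}. The law of any $f\in\cC_b(\cS)$ under $q_z$ has an interval as
its support, so its quantile function is continuous on $(0,1)$. Weak convergence to this law
therefore implies convergence of the quantile at every level in $(0,1)$. This gives (R1) and
(R2), and $\fP_\infty$ is robust for every cost.
\end{example}

\begin{example}[Unbounded Costs]\label{ex:unbounded}
Let each $\sigma_z$ be coherent on $\cB_w(\cS)$. Then $\sigma$ is regular if and only if (R1)
and (R2) hold on $\cC_b(\cS)$ and
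\[
\lim_{N\to\infty}\limsup_{n\to\infty}\sigma_{z_n}\bigl((w-N)_+\bigr)=0
\qquad\text{for every convergent sequence $(z_n)$ in $\cD$.}
\]
Necessity follows from (R1) and (R2) applied to $(w-N)_+\downarrow0$. For sufficiency, let
$\|f\|\le M$ and let $f^N$ be $f$ truncated at $\pm MN$. Then $|f-f^N|\le M(w-N)_+$, so
$|\sigma_z(f)-\sigma_z(f^N)|\le M\sigma_z((w-N)_+)$. This reduces (R1) and (R2) to bounded
functions.
\end{example}

\begin{example}[Continuity without Robustness]
Let $\cS=\{0,1\}$, $\Gamma\equiv\cA=\Theta=[0,1]$, and $\gamma=1/2$. Define the coherent
mapping
\[
\sigma_z(f)=f(0)+p(a,\theta)\bigl(f(1)-f(0)\bigr)_+,\qquad
p(a,\theta)=\begin{cases}(1-a/\theta)_+,&\theta>0,\\0,&\theta=0.\end{cases}
\]
It is continuous in $a$ for each $\theta$, and jointly continuous where $\theta>0$. Moreover
\[
\min_ak(a)+f(0)\le\sigma^k_{s,\theta}(f)\le\min_{a\ge\theta}k(a)+f(0).
\]
Thus $\sigma$ is min-regular, and Q1 and Q2 have affirmative answers for every cost. Now take
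$c=s+a$. For $\theta<1/2$, the Bellman equation gives $v(s,\theta)=s+2\theta$, with the unique
optimal action $a=\theta$. The policy $a\equiv0$ is optimal at $\theta=0$, but its cost is
$s+1$ at every $\theta>0$. Its loss tends to $1$ as the modeling error tends to $0$.
\end{example}

\begin{example}[A Small Worst-Case Term]
Let $\cS=\R$ and $\Theta=[0,1]$, with one action and constant $\gamma\in(0,1)$. Let every $q_z$
be the standard normal law, and let $\rho=(1-\varepsilon)\mathbb E+\varepsilon\esssup$ with
$0<\varepsilon<1$. Since $\sigma_z=\sigma$ does not depend on $z$, (R1) holds, but (S) and (R2)
fail. For $c(s,\theta)=\min\{1,\theta|s|\}$ we have
\[
v(s,\theta)=c(s,\theta)+\frac{\gamma}{1-\gamma}\,\sigma(c(\cdot,\theta)).
\]
Hence $v(s,0)=0$, while $v(s,\theta)\ge\gamma\varepsilon/(1-\gamma)$ for every $\theta>0$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
On parameter spaces without isolated points, min-regularity characterizes continuity of
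risk-sensitive value functions, and regularity characterizes robustness of optimal policies.
For atomless kernels and convex law-invariant risk measures other than the essential supremum,
robustness amounts to weak continuity of the kernel, continuity of the preferences, and a
support condition wherever the Lebesgue property fails. The results are qualitative. They give
no rates, and they do not cover noncompact action sets or average-risk criteria.

\appendix

\section{Proof of Lemma~\ref{lem:verify}}\label{app:verify}
Fix $\theta$ and omit it from the arguments of functions. If $F=\cT_cF$, then
$F\le\cT_{\theta,\pi}F$ for every decision rule $\pi$, with equality for a minimizing rule.
Iterating shows that $F\le J_\infty$ for every policy, with equality for a stationary
minimizing rule. So $F=v$, and such rules are optimal.

Conversely, let $v\in\cV$. If $\pi'$ is the policy $\pi$ with its first rule deleted, then
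\[
J_\infty(\cdot;\pi)=\cT_{\theta,\pi_0}J_\infty(\cdot;\pi')\ge\cT_{\theta,\pi_0}v\ge\cT_cv .
\]
Hence $v\ge\cT_cv$. Choose a rule $\pi$ with $\cT_{\theta,\pi}v=\cT_cv\le v$. The iterates
$\cT_{\theta,\pi}^Nv$ decrease to $J_\infty(\cdot;\pi)$, so
$v\le J_\infty(\cdot;\pi)\le\cT_cv$. \qed

\section{Proof of Lemma~\ref{lem:sandwich}}\label{app:sandwich}
The hypothesis passes to subsequences of $(u_n)$, because missing terms of a sequence $s_n\to s$
can be filled in with $s$. Let $e_n=(u_n-f)_+/w$, so that $0\le e_n\le M$ for some $M$. Define
\[
\varphi_j(s)=\sup_{n\ge j}\ \sup_{s'\in\cS}\{e_n(s')-j\,d(s,s')\}.
\]
The function $\varphi_j$ is $j$-Lipschitz, takes values in $[0,M]$, is nonincreasing in $j$, and
dominates $e_n$ for $n\ge j$. Suppose $\varphi_j(s)>\varepsilon>0$ for all $j$. Then there are
$n_j\ge j$ and $s'_j$ with $e_{n_j}(s'_j)>\varepsilon$ and $d(s,s'_j)\le M/j$, contrary to the
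hypothesis. So $f+w\varphi_j$ belongs to $\cC_w(\cS)$ and decreases to $f$. By monotonicity
and (R1),
\[
\limsup_n\tau_{y_n}(u_n)\le\lim_n\tau_{y_n}(f+w\varphi_j)=\tau_y(f+w\varphi_j).
\]
The right side tends to $\tau_y(f)$ by (R2). For the lower bound, use $e_n=(f-u_n)_+/w$ and
$f-w\varphi_j$. \qed

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
Taking $F$ independent of the parameter gives (R1). Fix $y$, put $\theta=\theta(y)$, and let
$f_j\to f$ be as in (R2). There are points $y'$ arbitrarily close to $y$ with
$\theta(y')\ne\theta$; on $\cD$ this uses lower hemicontinuity of $\Gamma$. By (R1), we can choose
$y_j\to y$ such that $r_j=d(\theta(y_j),\theta)$ decreases strictly to zero and
\[
|\tau_{y_j}(f_j)-\tau_y(f_j)|<1/j .
\]
Define $F(\cdot,\theta')$ as a function of $r=d(\theta',\theta)$. It equals $f_1$ for $r\ge r_1$,
equals $f_j$ at $r=r_j$, is affine in $r$ on each $[r_{j+1},r_j]$, and equals $f$ at $r=0$.

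The function $F$ lies between $f$ and $f_1$, so its norm is finite. It is clearly continuous where
$r>0$. For $r\le r_j$ it lies between the continuous functions $f$ and $f_j$, and $f_j\to f$
pointwise, so it is also continuous where $r=0$. Thus $F\in\cV$, and
$\tau_{y_j}(f_j)=\tau_{y_j}(F(\cdot,\theta(y_j)))\to\tau_y(f)$. This proves (R2). \qed

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
Let $A_u(X)=u^{-1}\int_{1-u}^1F_X^{-1}(p)\,dp$ for $0<u\le1$, where $F_X^{-1}$ is the quantile
function, and let $A_0(X)=\esssup X$. The Kusuoka representation of \cite[Theorem 2.1]{JST},
written for losses, states that every convex law-invariant risk measure on $L^\infty(0,1)$ has the
form
\begin{equation}\label{eq:kusuoka}
\rho(X)=\sup_{m\in\cM([0,1])}\Bigl\{\int A_u(X)\,m(du)-\psi(m)\Bigr\}
\end{equation}
for some $\psi:\cM([0,1])\to[0,\infty]$. Since $\rho(0)=0$, we have $\inf\psi=0$, and so
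$\rho\ge\mathbb E$.

(i) Write $X+Y=(1-\lambda)X+\lambda(X+Y/\lambda)$. Apply convexity, together with
$\rho(X+Y/\lambda)\le\|X\|_\infty+\rho(Y/\lambda)$ and $|\rho(X)|\le\|X\|_\infty$.

(ii) The monotone functions $u\mapsto A_u(X_j)$ converge pointwise on $[0,1]$ to the continuous
function $u\mapsto A_u(X)$. Hence they converge uniformly, and \eqref{eq:kusuoka} gives the claim.

(iii) Suppose $h^b(0+)=0$ for every $b$. Let $X_j\to X$ a.e.\ with $|X_j|\le M$, and let
$E_j=\{|X_j-X|>\varepsilon\}$. Its Lebesgue measure $|E_j|$ tends to zero, and
$|X_j-X|\le\varepsilon+2M\one_{E_j}$. By (i),
\[
|\rho(X_j)-\rho(X)|\le\varepsilon+2\lambda M+\lambda h^{2M/\lambda}(|E_j|).
\]
Letting $j\to\infty$ and then $\varepsilon,\lambda\downarrow0$ gives the Lebesgue property.

(iv) Suppose every $h^b$ is constant on $(0,1)$. Since $bp\le h^b(p)\le b$, we get $h^b=b$ on
$(0,1]$. Let $y_0=-\|X\|_\infty-1$ and $y_0<y<\esssup X$. Then
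$X\ge y_0+(y-y_0)\one_{\{X>y\}}$, so $\rho(X)\ge y$. Hence $\rho=\esssup$. \qed

\section{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
Let $\mathcal E$ be the algebra of $q$-continuity sets. For every $\varepsilon>0$, the space $\cS$
has a finite partition into sets of $\mathcal E$ of measure less than $\varepsilon$. Indeed, as $q$
is atomless, each point is the center of an open ball in $\mathcal E$ of measure less than
$\varepsilon$. Take a countable subcover, make it disjoint, and merge all but sufficiently many of
its cells into one.

Let $m$ be a cluster point of $(q_n)$ in the compact space $[0,1]^{\mathcal E}$. It is a finitely
additive probability on $\mathcal E$. It suffices to show $m=q$, since then $q_n(E)\to q(E)$ for all
$E\in\mathcal E$.

We first claim that for $C\in\mathcal E$, $p\in[0,1]$, and $\varepsilon>0$, there is
$C'\in\mathcal E$ with
\begin{equation}\label{eq:greedy}
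C'\subset C,\qquad q(C')\le p\,q(C)+\varepsilon,\qquad m(C')\ge p\,m(C).
\end{equation}
If $q(C)=0$, take $C'=C$. Otherwise partition $C$ into finitely many cells in $\mathcal E$ of
$q$-measure less than $\varepsilon$. List the $q$-null cells first, followed by the others in
decreasing order of the ratio $m/q$. Let $C'$ be the shortest initial union that contains the null
cells and has $q(C')\ge p\,q(C)$. Then $q(C')\le p\,q(C)+\varepsilon$. The ordering gives
$m(C')\ge m(C)q(C')/q(C)$, which proves \eqref{eq:greedy}.

Next, either hypothesis implies
\begin{equation}\label{eq:level}
m(E)\le\alpha\qquad\text{for all $E\in\mathcal E$ with }q(E)<\alpha .
\end{equation}
Under (i) this is immediate. Under (ii), apply \eqref{eq:greedy} to $\cS$ with
$p=1-\alpha-2\varepsilon$, and let $E'$ be the complement of the resulting set. Then
$q(E')\ge\alpha+\varepsilon$, so $m(E)\le m(E')\le\alpha+2\varepsilon$. Let
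$\varepsilon\downarrow0$.

Finally, fix $C\in\mathcal E$. Put $\eta=\frac12\min\{\alpha,1-\alpha\}$, take
$0<\varepsilon<\eta/3$, and let $p=\alpha-3\varepsilon$. Apply \eqref{eq:greedy} to $C$ with
proportion $p+\eta(1-q(C))$, and to $\cS\setminus C$ with proportion $p-\eta q(C)$. Both proportions
lie in $[0,1]$. The union $E$ of the two resulting sets satisfies
\[
q(E)\le p+2\varepsilon<\alpha,\qquad m(E)\ge p+\eta\bigl(m(C)-q(C)\bigr).
\]
By \eqref{eq:level}, $\eta(m(C)-q(C))\le3\varepsilon$. Letting $\varepsilon\downarrow0$ gives
$m(C)\le q(C)$. The same inequality for $\cS\setminus C$ gives equality. \qed

\begin{thebibliography}{99}
\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional Analysis}, 3rd ed.,
Springer, 2006.
\bibitem{BS} G.~Barles and P.~E. Souganidis, \emph{Convergence of approximation schemes for fully
nonlinear second order equations}, Asymptotic Analysis, 4 (1991), pp.~271--283.
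\bibitem{BG} N.~B\"auerle and A.~Glauner, \emph{Markov decision processes with recursive risk
measures}, European Journal of Operational Research, 296 (2022), pp.~953--966.
\bibitem{Bre} H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential
Equations}, Springer, 2011.
\bibitem{dCG} L.~de Castro and A.~F. Galvao, \emph{Dynamic quantile models of rational behavior},
Econometrica, 87 (2019), pp.~1893--1939.
\bibitem{DOY} J.~Decore, J.~Ob{\l}\'oj, and S.~Y\"uksel, \emph{On the relation between two
robustness formulations: Robustness in stability to perturbations (RSP) and distributionally robust
optimization (DRO)}, arXiv:2612.12254, 2026.
\bibitem{DHP} L.~Denis, M.~Hu, and S.~Peng, \emph{Function spaces and capacity related to a
sublinear expectation: Application to $G$-Brownian motion paths}, Potential Analysis, 34 (2011),
pp.~139--161.
\bibitem{DMS} P.~K. Dutta, M.~K. Majumdar, and R.~K. Sundaram, \emph{Parametric continuity in
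dynamic programming problems}, Journal of Economic Dynamics and Control, 18 (1994), pp.~1069--1092.
\bibitem{HL} O.~Hern\'andez-Lerma and J.~B. Lasserre, \emph{Discrete-Time Markov Control Processes:
Basic Optimality Criteria}, Springer, 1996.
\bibitem{JST} E.~Jouini, W.~Schachermayer, and N.~Touzi, \emph{Law invariant risk measures have the
Fatou property}, Advances in Mathematical Economics, 9 (2006), pp.~49--71.
\bibitem{KY} A.~D. Kara and S.~Y\"uksel, \emph{Robustness to incorrect system models in stochastic
control}, SIAM Journal on Control and Optimization, 58 (2020), pp.~1144--1182.
\bibitem{KSZ} V.~Kr\"atschmer, A.~Schied, and H.~Z\"ahle, \emph{Comparative and qualitative
robustness for law-invariant risk measures}, Finance and Stochastics, 18 (2014), pp.~271--295.
\bibitem{Langen} H.-J. Langen, \emph{Convergence of dynamic programming models}, Mathematics of
Operations Research, 6 (1981), pp.~493--512.
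\bibitem{Lie} F.-B. Liebrich, \emph{Are reference measures of law-invariant functionals unique?},
Insurance: Mathematics and Economics, 118 (2024).
\bibitem{Mar} M.~Marinacci, \emph{A uniqueness theorem for convex-ranged probabilities}, Decisions
in Economics and Finance, 23 (2000), pp.~121--132.
\bibitem{NR} M.~Nendel and M.~Righi, \emph{Automatic continuity and reference measures for
law-invariant functionals on $C_b$}, arXiv:2612.37664, 2026.
\bibitem{NSS} A.~Neufeld, J.~Sester, and M.~\v{S}iki\'c, \emph{Markov decision processes under
model uncertainty}, Mathematical Finance, 33 (2023), pp.~618--665.
\bibitem{Rus} A.~Ruszczy\'nski, \emph{Risk-averse dynamic programming for Markov decision
processes}, Mathematical Programming, 125 (2010), pp.~235--261.
\bibitem{SGH} S.~Shao, A.~Gupta, and W.~B. Haskell, \emph{Robustness to modeling errors in
risk-sensitive Markov decision problems with Markov risk measures}, arXiv:2209.12937, 2022.
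\bibitem{SL} A.~Shapiro and Y.~Li, \emph{Risk-averse formulations of stochastic optimal control and
Markov decision processes}, arXiv:2505.16651, 2025.
\bibitem{ZSY} Y.~Zhou, Y.~Song, and S.~Y\"uksel, \emph{Robustness to model approximation, model
learning from data, and sample complexity in Wasserstein regular MDPs}, arXiv:2410.14116, 2024.
\end{thebibliography}

\end{document}
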